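\documentclass{amsart}

\usepackage{amsmath,amsthm}
\usepackage{amssymb,amsfonts}

\DeclareMathOperator{\Span}{Span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\numberwithin{equation}{section}

\title[Invariant foliations in commodity futures markets]{Invariant foliations in commodity futures markets: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benth and Lempa reduce portfolio optimization in futures markets to finite dimensions by characterizing the invariant foliations of the futures price curve. We give a short proof of this characterization. We assume a finite-dimensional Wiener driver, a constant market price of risk and Lipschitz, continuously differentiable volatilities, which covers their statement in full. Necessity follows from the It\^{o} isometry and one application of the resolvent, and sufficiency from the usual construction of the coordinate process. No general invariance theorem is used. We then recover their existence result for quasi-exponential volatilities and their reduction of the portfolio problem.
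\end{abstract}

\maketitle

\section{Introduction}

A commodity futures market quotes one price for each delivery date, so the state of the market is a whole curve. An investor who may hold contracts of all maturities therefore has a control problem with an infinite-dimensional state. This problem becomes a classical one if the curve is known to stay in a moving affine space $\theta(t)+\mathcal{V}$, where $\theta$ is deterministic and $\mathcal{V}$ has finite dimension. Such a family of affine spaces is called an invariant foliation.

Our purpose is to give a simpler proof of the result on which Benth and Lempa base their treatment of this problem, the characterization of invariant foliations in \cite{BL}, Proposition 3.4. It belongs to the theory of finite-dimensional realizations, developed for interest rates in \cite{BG, BS, FT} and for futures prices in \cite{BBL}. Tangency conditions for invariant manifolds, and the fact that such manifolds lie in the domain of the generator, go back to \cite{Filipovic 00}. For general closed sets, \cite{Nakayama} expresses invariance through the semigroup by means of a support theorem, and \cite{NT} estimates the mean square distance to the set using Wong--Zakai approximations. The closest work, and the simplest earlier treatment of foliations known to us, is Theorem 2.11 of Tappe \cite{Tappe}; see also \cite{Tappe 15}, Section 4. The proof in \cite{BL} invokes that theorem in both directions and adds a computation in coordinates.

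The substance of the result is the necessity of the conditions. In \cite{Tappe} it takes four steps. One constructs functionals in the domain of the adjoint generator $A^*$ which serve as coordinates on $\mathcal{V}$, derives an It\^{o} equation for these coordinates, compares two semimartingale decompositions of the solution, and returns to $A$ through $A^{**}=A$. Our contribution is to replace these steps by two observations. First, under the risk-neutral measure, the It\^{o} isometry writes the mean square distance from the curve to the affine space as a sum of two nonnegative terms. Invariance makes both vanish, so the shift semigroup preserves the foliation and the volatilities lie in $\mathcal{V}$. Second, the remaining deterministic statement can be differentiated once it has been multiplied by the resolvent, and this gives the domain condition and the drift condition together. Smoothing by the resolvent is, of course, a standard device of semigroup theory. For sufficiency we keep the short construction of \cite{Tappe}, and the series expansion used in \cite{BL} is not needed. As in \cite{BL}, the driver is finite-dimensional, the market price of risk is constant and the volatilities are Lipschitz and continuously differentiable.

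Section 2 describes the model and lists the textbook facts that we use. Section 3 contains the proof and its consequence for the existence of realizations. Section 4 returns to the portfolio problem.

\section{The Market Model}

\subsection{Dynamics of the Futures Curve}
Fix $\alpha>0$. Futures curves, written as functions of time to maturity, are elements of the separable Hilbert space $H_\alpha$ of absolutely continuous $h:\mathbf{R}_+\rightarrow\mathbf{R}$ with
\[ \|h\|^2:=|h(0)|^2+\int_0^\infty e^{\alpha y}|h'(y)|^2\,dy<\infty. \]
On this space the evaluations $\delta_y(h)=h(y)$ are continuous. The shifts $S_th=h(t+\cdot)$ form a strongly continuous semigroup whose generator is $A=\frac{d}{dy}$, with domain $\mathcal{D}(A)=\{h\in H_\alpha : h'\in H_\alpha\}$; see \cite{Filipovic 01}, Section 5.1. A curve $h\in\bigcap_k\mathcal{D}(A^k)$ is \emph{quasi-exponential} if $h,Ah,A^2h,\dots$ span a finite-dimensional space.

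Let $W$ be a standard $n$-dimensional Wiener process under the risk-neutral measure $\mathbf{Q}$, relative to a filtration $(\mathcal{F}_t)_{t\geq0}$ satisfying the usual conditions. Let $\sigma_1,\dots,\sigma_n:H_\alpha\rightarrow H_\alpha$ be Lipschitz, and put $\Sigma(h)x=\sum_j x_j\sigma_j(h)$ for $x\in\mathbf{R}^n$. The futures curve follows
\begin{equation}\label{Q-dynamics}
df_t=Af_t\,dt+\Sigma(f_t)\,dW_t .
\end{equation}
Given a market price of risk $\psi\in\mathbf{R}^n$, the market measure $\mathbf{P}$ has density $\exp(\psi\cdot W_t-\frac12|\psi|^2t)$ with respect to $\mathbf{Q}$ on $\mathcal{F}_t$. In terms of the $\mathbf{P}$-Wiener process $\hat W_t=W_t-\psi t$, equation \eqref{Q-dynamics} reads
\begin{equation}\label{P-dynamics}
df_t=\nu(f_t)\,dt+\Sigma(f_t)\,d\hat W_t,\qquad \nu(h):=Ah+\Sigma(h)\psi .
\end{equation}
Thus \eqref{Q-dynamics} and \eqref{P-dynamics} describe the same process, and $\mathbf{P}$ and $\mathbf{Q}$ have the same null sets in each $\mathcal{F}_t$.

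Besides the It\^{o} isometry and the solvability of finite-dimensional It\^{o} equations with Lipschitz coefficients, we use two standard facts.
\begin{itemize}
\item[(F1)] For each $h\in H_\alpha$ there is a unique continuous adapted process $f$ with
\begin{equation}\label{mild}
f_t=S_th+\sum_{j=1}^n\int_0^tS_{t-\tau}\,\sigma_j(f_\tau)\,dW^j_\tau ,
\end{equation}
and $\mathbf{E}_{\mathbf{Q}}\|f_t\|^2$ is locally bounded in $t$. Every continuous weak or strong solution of \eqref{Q-dynamics} starting from $h$ coincides with $f$. See \cite{DZ}, Theorems 6.5 and 7.4.
\item[(F2)] For large $\lambda$, the operator $\lambda-A:\mathcal{D}(A)\rightarrow H_\alpha$ is bijective, with bounded inverse $R=\int_0^\infty e^{-\lambda t}S_t\,dt$. See \cite{EN}, Theorem II.1.10.
\end{itemize}
We fix one such $\lambda$. Note that $R$ commutes with every $S_t$ and that $ARh=\lambda Rh-h$ for all $h\in H_\alpha$.

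\subsection{Portfolios and the Investor's Problem}
Following \cite{BL}, a portfolio is a progressively measurable process $\Gamma$ with values in the dual $H_\alpha^*$. Fix a horizon $T$, an interest rate $r$ and an initial wealth $x$. The portfolio is \emph{admissible} if
\[ \mathbf{E}_{\mathbf{P}}\int_0^T\sum_{j=1}^n\langle\Gamma_t,\sigma_j(f_t)\rangle^2\,dt<\infty, \]
and its wealth is then given by
\begin{equation}\label{wealth}
dX_t=rX_t\,dt+\sum_{j=1}^n\langle\Gamma_t,\sigma_j(f_t)\rangle\,(\psi_j\,dt+d\hat W^j_t),\qquad X_0=x.
\end{equation}
The square integrability of the accumulated risk premium, which is also required in \cite{BL}, follows here from the Cauchy--Schwarz inequality. The investor has a concave nondecreasing utility function $u$ and maximizes $\mathbf{E}_{\mathbf{P}}[u(X_T)]$ over admissible portfolios.

\section{Finite-dimensional Realizations}

\subsection{Invariant Foliations: The Characterization}
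We use the notions of \cite{Tappe} and \cite{BL}. In what follows, $\mathcal{V}$ is a subspace of $H_\alpha$ of finite dimension $d$.

\begin{definition}
A \emph{foliation generated by $\mathcal{V}$} is a family $\mathbf{M}=(\mathcal{M}_t)_{t\geq0}$ of the form $\mathcal{M}_t=\theta(t)+\mathcal{V}$, with a \emph{parametrization} $\theta\in C^1(\mathbf{R}_+;H_\alpha)$. It is \emph{invariant} for \eqref{P-dynamics} if, for all $s,t\geq0$ and $h\in\mathcal{M}_s$, the solution with $f_0=h$ satisfies $\mathbf{P}(f_t\in\mathcal{M}_{s+t})=1$.
\end{definition}

\begin{definition}
Equation \eqref{P-dynamics} has a \emph{finite-dimensional realization} if, for some $\mathcal{V}$, every $h\in\mathcal{D}(A)$ lies in the initial leaf $\mathcal{M}_0$ of an invariant foliation generated by $\mathcal{V}$.
\end{definition}

\begin{assumption}\label{assumption}
The maps $\sigma_1,\dots,\sigma_n$ are Lipschitz and continuously differentiable.
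\end{assumption}

In \cite{BL} the volatilities are also required to be bounded and to decay for long maturities. Neither condition is used below. We write $C^{0,1}$ for the continuous functions of $(t,z)\in\mathbf{R}_+\times\mathbf{R}^d$ which have continuous partial derivatives in $z$. The following is Proposition 3.4 of \cite{BL}.

\begin{proposition}\label{main}
Let Assumption \ref{assumption} hold, let $v_1,\dots,v_d$ be a basis of $\mathcal{V}$, and let $\mathbf{M}$ be a foliation generated by $\mathcal{V}$ with parametrization $\theta$. Then {\rm(A)} and {\rm(B)} are equivalent.
\begin{itemize}
\item[(A)] $\mathbf{M}$ is invariant for \eqref{P-dynamics}.
\item[(B)] All $\theta(t)$ and all $v_i$ belong to $\mathcal{D}(A)$, and there are $C^{0,1}$ functions $\beta$ and $\kappa$, with values in $\mathbf{R}^d$ and $\mathbf{R}^{d\times n}$ respectively, such that
\begin{align}
\nu(\theta(t))&=\theta'(t)+\sum_{i=1}^d\beta_i(t,0)\,v_i, \label{B1}\\
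\sigma_j\Big(\theta(t)+\sum_{i=1}^dz_iv_i\Big)&=\sum_{i=1}^d\kappa_{ij}(t,z)\,v_i, \label{B2}\\
\frac{d}{dy}v_k&=\sum_{i=1}^dv_i\,\frac{\partial}{\partial z_k}\big(\beta(t,z)-\kappa(t,z)\psi\big)_i \label{B3}
\end{align}
for all $t\geq0$, $z\in\mathbf{R}^d$, $j=1,\dots,n$ and $k=1,\dots,d$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mathcal{I}:\mathbf{R}^d\rightarrow\mathcal{V}$ be the isomorphism $\mathcal{I}z=\sum_iz_iv_i$, and let $\pi$ be the orthogonal projection onto $\mathcal{V}^\bot$.

\emph{Necessity}: Let $s\geq0$, $f_0=h\in\mathcal{M}_s$ and $t>0$. The stochastic integrals in \eqref{mild} have mean zero under $\mathbf{Q}$, so the It\^{o} isometry gives
\begin{equation}\label{distance}
\begin{split}
\mathbf{E}_{\mathbf{Q}}\big\|\pi\big(f_t-\theta(s+t)\big)\big\|^2
&=\big\|\pi\big(S_th-\theta(s+t)\big)\big\|^2\\
&\quad+\sum_{j=1}^n\mathbf{E}_{\mathbf{Q}}\int_0^t\big\|\pi S_{t-\tau}\,\sigma_j(f_\tau)\big\|^2\,d\tau .
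\end{split}
\end{equation}
By (A) the left side is zero, and hence so is each term on the right. The integrands are continuous in $\tau$, so they vanish at $\tau=0$; that is, $\pi S_t\sigma_j(h)=0$. Letting $t\downarrow0$ we obtain $\sigma_j(h)\in\mathcal{V}$.

The first term on the right shows that $S_th-\theta(s+t)\in\mathcal{V}$ for all $t\geq0$. Therefore the curve $t\mapsto S_tRh-R\theta(s+t)$ lies in the finite-dimensional space $R\mathcal{V}$. This curve is differentiable because $Rh\in\mathcal{D}(A)$, and its derivative at $t=0$ lies in the same space:
\begin{equation}\label{resolvent}
\lambda Rh-h-R\theta'(s)=Rv\quad\text{for some }v\in\mathcal{V}.
\end{equation}
Thus $h=R(\lambda h-\theta'(s)-v)\in\mathcal{D}(A)$, and applying $\lambda-A$ yields $Ah=\theta'(s)+v$.

It remains to name the coefficients. For $h=\theta(s)$ the left side of \eqref{resolvent} is continuous in $s$. So is $v$, since $R:\mathcal{V}\rightarrow R\mathcal{V}$ is an isomorphism of finite-dimensional spaces. Comparing $h=\theta(s)+v_k$ with $h=\theta(s)$ gives $v_k\in\mathcal{D}(A)$ and $Av_k\in\mathcal{V}$. Hence there are a continuous $b:\mathbf{R}_+\rightarrow\mathbf{R}^d$, a matrix-valued function $\kappa$ and a constant $d\times d$ matrix $\mathbf{A}$ such that
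\begin{equation}\label{coordinates}
A\theta(t)=\theta'(t)+\mathcal{I}b(t),\qquad
\Sigma(\theta(t)+\mathcal{I}z)=\mathcal{I}\kappa(t,z),\qquad
A\mathcal{I}=\mathcal{I}\mathbf{A}.
\end{equation}
Assumption \ref{assumption} gives $\kappa\in C^{0,1}$. With $\beta(t,z):=b(t)+\mathbf{A}z+\kappa(t,z)\psi$, which is also in $C^{0,1}$, these three identities are \eqref{B1}, \eqref{B2} and \eqref{B3}.

\emph{Sufficiency}: Condition (B) gives \eqref{coordinates}, where $b(t)=\beta(t,0)-\kappa(t,0)\psi$ and $\mathbf{A}$ is the Jacobian matrix in $z$ of $\beta-\kappa\psi$ at $(0,0)$. The functions $b$ and $\kappa$ are continuous, and the middle identity shows that $\kappa$ is Lipschitz in $z$, uniformly in $t$. Given $h=\theta(s)+\mathcal{I}z\in\mathcal{M}_s$, we may therefore solve
\begin{equation}\label{Z}
dZ_t=\big(b(s+t)+\mathbf{A}Z_t\big)\,dt+\kappa(s+t,Z_t)\,dW_t,\qquad Z_0=z.
\end{equation}
The process $g_t:=\theta(s+t)+\mathcal{I}Z_t$ starts from $h$ and takes values in $\mathcal{D}(A)$. By \eqref{coordinates},
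\begin{align*}
dg_t&=\big(\theta'(s+t)+\mathcal{I}b(s+t)+\mathcal{I}\mathbf{A}Z_t\big)\,dt+\mathcal{I}\kappa(s+t,Z_t)\,dW_t\\
&=Ag_t\,dt+\Sigma(g_t)\,dW_t .
\end{align*}
So $g$ is a strong solution of \eqref{Q-dynamics}, and (F1) gives $f_t=g_t\in\mathcal{M}_{s+t}$ almost surely.
\end{proof}

The proof also identifies the coordinate process. By \eqref{B3} and the linear independence of the $v_i$, the Jacobian matrix in $z$ of $\beta-\kappa\psi$ is constant. Hence any $\beta$ as in (B) equals $b+\mathbf{A}z+\kappa\psi$, and under the market measure
\begin{equation}\label{realization}
f_t=\theta(s+t)+\sum_{i=1}^dZ^i_tv_i,\qquad dZ_t=\beta(s+t,Z_t)\,dt+\kappa(s+t,Z_t)\,d\hat W_t .
\end{equation}

\subsection{The Role of the Drift}
The futures drift disappears under $\mathbf{Q}$, and this is what makes \eqref{distance} so simple. The method does not depend on it, however. Although we do not need this below, we show how it gives the necessity part of \cite{Tappe}, Theorem 2.11, where the drift is general.

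Add a term $a(f_t)\,dt$ to \eqref{Q-dynamics}, with $a:H_\alpha\rightarrow H_\alpha$ Lipschitz. Then (F1) holds with $f_t=S_th+D_t+N_t$, where $D_t=\int_0^tS_{t-\tau}a(f_\tau)\,d\tau$ and $N_t$ is the sum of stochastic integrals in \eqref{mild}. As $t\downarrow0$, the quotient $D_t/t$ is bounded in $L^2(\mathbf{Q})$ and tends to $a(h)$ almost surely, so $\mathbf{E}_{\mathbf{Q}}D_t/t\rightarrow a(h)$. Let $\mathbf{M}$ be invariant and $h\in\mathcal{M}_s$. Splitting $\pi(f_t-\theta(s+t))=0$ into its mean and its centered part, we get
\[ S_th+\mathbf{E}_{\mathbf{Q}}D_t-\theta(s+t)\in\mathcal{V},\qquad \pi N_t=-\pi(D_t-\mathbf{E}_{\mathbf{Q}}D_t). \]
The second relation gives $\mathbf{E}_{\mathbf{Q}}\|\pi N_t\|^2=O(t^2)$. By the It\^{o} isometry and Fatou's lemma,
\[ \sum_{j=1}^n\|\pi\sigma_j(h)\|^2\leq\liminf_{t\downarrow0}\frac1t\,\mathbf{E}_{\mathbf{Q}}\|\pi N_t\|^2=0, \]
so $\sigma_j(h)\in\mathcal{V}$. The first relation gives \eqref{resolvent} with $\theta'(s)-a(h)$ in place of $\theta'(s)$. Hence $h\in\mathcal{D}(A)$ and $Ah+a(h)\in\theta'(s)+\mathcal{V}$. No special property of the shifts has been used, so the argument applies to any strongly continuous semigroup on a separable Hilbert space.

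\subsection{Existence of a Realization: Quasi-exponential Volatilities}
The sufficiency in the next statement is Proposition 3.6 of \cite{BL}. For the necessity, compare \cite{Tappe}, Lemma 3.2, and \cite{Tappe 15}, Theorem 5.6.

\begin{proposition}\label{existence}
Under Assumption \ref{assumption}, equation \eqref{P-dynamics} has a finite-dimensional realization if and only if there are quasi-exponential curves $w_1,\dots,w_p$ and maps $\Phi_{ij}:H_\alpha\rightarrow\mathbf{R}$ such that
\[ \sigma_j(h)=\sum_{i=1}^p\Phi_{ij}(h)\,w_i,\qquad h\in H_\alpha,\quad j=1,\dots,n. \]
\end{proposition}

\begin{proof}
\emph{Necessity}: Let $\mathcal{V}$ generate a realization. Proposition \ref{main} shows that $\mathcal{V}\subset\mathcal{D}(A)$ and $A\mathcal{V}\subset\mathcal{V}$, so every element of $\mathcal{V}$ is quasi-exponential. It also shows that $\sigma_j$ maps the dense set $\mathcal{D}(A)$ into $\mathcal{V}$. By continuity $\sigma_j(H_\alpha)\subset\mathcal{V}$, and any basis of $\mathcal{V}$ serves as $w_1,\dots,w_p$.

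\emph{Sufficiency}: The space $\mathcal{V}=\Span\{A^kw_i : k\geq0,\ 1\leq i\leq p\}$ is finite-dimensional, is mapped into itself by $A$ and contains all values of the $\sigma_j$. For $h\in\mathcal{D}(A)$, the curve $\theta(t)=S_th$ is continuously differentiable, lies in $\mathcal{D}(A)$ and satisfies $A\theta=\theta'$. Thus \eqref{coordinates} holds with $b=0$. As before this gives (B), so the foliation $(S_th+\mathcal{V})_{t\geq0}$ is invariant.
\end{proof}

\section{The Portfolio Problem Revisited: Finitely Many Controls}

We close with the reduction obtained in \cite{BL}, Section 4. To pass back from a finite-dimensional control to a portfolio, we use the benchmark contracts of \cite{BL}, Example 3.5.

\begin{proposition}\label{reduction}
Let Assumption \ref{assumption} hold, let $\mathbf{M}$ be an invariant foliation generated by $\mathcal{V}$, let $f_0\in\mathcal{M}_s$, and let $Z$ be as in \eqref{realization}. Then the wealth processes of admissible portfolios are exactly the solutions of
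\begin{equation}\label{reduced wealth}
dX_t=rX_t\,dt+\gamma_t^\top\kappa(s+t,Z_t)\,(\psi\,dt+d\hat W_t),\qquad X_0=x,
\end{equation}
where $\gamma$ ranges over the progressively measurable $\mathbf{R}^d$-valued processes with
\[ \mathbf{E}_{\mathbf{P}}\int_0^T|\gamma_t^\top\kappa(s+t,Z_t)|^2\,dt<\infty. \]
Each of them is attained by trading at $d$ fixed times to maturity, which depend only on $\mathcal{V}$.
\end{proposition}

\begin{proof}
For a portfolio $\Gamma$, put $\gamma^k_t=\langle\Gamma_t,v_k\rangle$. By \eqref{B2} and \eqref{realization}, the number $\langle\Gamma_t,\sigma_j(f_t)\rangle$ is the $j$th entry of $\gamma_t^\top\kappa(s+t,Z_t)$. Hence \eqref{wealth} is \eqref{reduced wealth}, and the two integrability conditions agree.

It remains to see that every $\gamma$ arises in this way. The functions $v_k$ are linearly independent, so the vectors $(v_1(y),\dots,v_d(y))$, $y\geq0$, span $\mathbf{R}^d$. We can therefore choose $y_1,\dots,y_d$ such that the matrix $\Theta_{ik}=v_k(y_i)$ is invertible. Given $\gamma$, let $c_t=(\Theta^\top)^{-1}\gamma_t$ and $\Gamma_t=\sum_ic^i_t\delta_{y_i}$. Then $\langle\Gamma_t,v_k\rangle=\gamma^k_t$ for all $k$.
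\end{proof}

Under these hypotheses the investor's problem thus has the same value as the problem of maximizing $\mathbf{E}_{\mathbf{P}}[u(X_T)]$ over $\gamma$, whose state $(X,Z)$ lies in $\mathbf{R}^{1+d}$. An optimal control for either problem yields one for the other. The verification result in \cite{BL}, Proposition 4.1, concerns this finite-dimensional problem alone, and we do not treat it here.

\end{document}
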